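# Benefits of stale V2V information in connected and autonomous vehicles: which delays permit a shorter time headway?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the communication delays for which acceleration feedforward can shorten the time headway of a platoon. The setting is the three-gain cooperative adaptive cruise control (CACC) law, a first-order actuation lag anywhere in $(0,\tau_0]$, and frequency-domain string stability. The existing headway bound improves on the communication-free value $2\tau_0$ only for delays below $\tau_0$. We prove that, for a constant delay in a given compact set, a headway below $2\tau_0$ is attainable if and only if all delays in the set satisfy a phase condition at one common frequency. Every known delay $\ell$ passes this test, and the largest possible reduction is asymptotic to $2\pi^2\tau_0^3/\ell^2$ as $\ell\to\infty$. Explicit gains attain $5\tau_0/3$ for every known $0<\ell\le\sqrt{10}\,\tau_0$. For delays known only to lie in an interval, we find the exact boundary at which the benefit disappears. Consequences are given for multiple-predecessor following (CACC+).

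## I. Introduction

Vehicle-to-vehicle (V2V) communication lets a vehicle respond to its predecessor's acceleration before a spacing error develops. Under a constant time headway policy, its value can be measured by the smallest headway compatible with string stability. If the actuation lag is at most $\tau_0$, adaptive cruise control (ACC) requires a headway of $2\tau_0$ [1]. Undelayed acceleration feedforward with gain $k_a<1$ lowers this to $2\tau_0/(1+k_a)$ [2].

Communicated signals, however, arrive late. Ma, Pagilla and Darbha [3] showed that, with a delay $\ell$, suitable gains exist whenever

$$h_w>\max\left\{\frac{2(\tau_0+k_a\ell)}{1+k_a},\ \frac{\ell}{2}\right\}.\tag{1}$$

Optimizing $k_a$, with ACC as a fallback, gives the headway $\min\{\tau_0+\ell,2\tau_0\}$. This suggests discarding the communicated acceleration once $\ell\ge\tau_0$; see also [4]. Related bounds cover noisy links [5], actuation dead time [6], and several delayed predecessors [7].

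Condition (1) is only sufficient, which leads to the question studied here: *how stale can the communicated acceleration be before it becomes useless?* We show that no known delay makes it useless. The benefit is lost only when the delay is also sufficiently uncertain. For the model and frequency-domain criterion of [3], the contributions are as follows.

- We give a necessary and sufficient condition on a compact set of delays for CACC to outperform ACC (Theorem 3.1).
- For a known delay, we find the exact minimum headway for small $k_a$, explicit gains that attain the zero-delay headway in a stated range of $k_a$, and the sharp large-delay asymptotics over all gains (Theorem 3.2).
- For an interval of delays, we find the exact region of benefit and identify cases in which the bound of [3] is optimal (Theorem 3.3).
- For CACC+ with a known delay and a stated range of $k_a$, we remove the delay term from the bound of [3] (Theorem 3.4).

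Section II gives the model and two lemmas. Section III contains the main results, Section IV gives numerical examples, and Section V concludes.

## II. Preliminaries

As in [3], vehicle $i$ has position $x_i$, velocity $v_i$ and acceleration $a_i$, with

$$\ddot x_i=a_i,\qquad \tau\dot a_i+a_i=u_i,\qquad \tau\in(0,\tau_0].$$

Its spacing error is $\delta_i=x_i-x_{i-1}+d+h_wv_i$, where $d$ is the standstill spacing and $h_w$ is the time headway. The CACC law is

$$u_i(t)=k_aa_{i-1}(t-\ell)-k_v\big(v_i(t)-v_{i-1}(t)\big)-k_p\delta_i(t).\tag{2}$$

Errors propagate according to $\delta_i(s)=H(s;\tau,\ell)\delta_{i-1}(s)$, where

$$H(s;\tau,\ell)=\frac{\mathcal N(s)}{\mathcal D(s)}=\frac{k_as^2e^{-\ell s}+k_vs+k_p}{\tau s^3+s^2+(k_v+h_wk_p)s+k_p}.$$

The delay is constant and belongs to a nonempty compact set $\mathcal L\subset[0,\infty)$. A known delay corresponds to $\mathcal L=\{\ell\}$.

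**Definition 2.1 (robust string stability).** A design with $k_a\ge0$ and $k_v,k_p,h_w>0$ is *admissible for $\mathcal L$* if $\mathcal D$ is Hurwitz and $\|H\|_\infty\le1$ for all $\tau\in(0,\tau_0]$ and $\ell\in\mathcal L$.

This criterion prevents amplification of error energy. We make no claim about peak errors.

**Definition 2.2 (minimum headway).** Let $h_{\min}(k_a,\mathcal L)$ be the infimum of $h_w$ over admissible designs with the given $k_a$. Let $h^*(\mathcal L)$ be the infimum over all admissible designs.

For $0\le k_a<1$ and $\omega>0$, define

$$\Phi(\omega,\ell)=\frac{2\big(\tau_0+k_a\,\omega^{-1}\sin\omega\ell\big)}{1+k_a\cos\omega\ell}.$$

The first expression in (1) is the limit of $\Phi$ as $\omega\to0$.

In the lemmas and all proofs, time is measured in units of $\tau_0$, so that $\tau_0=1$. We abbreviate $k_a,k_v,k_p,h_w$ to $a,v,p,h$, write $t_+=\max\{t,0\}$, and set

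$$\gamma=v+hp,\quad y=\omega^2,\quad C=\cos\omega\ell,\quad S=\omega\sin\omega\ell,\quad A=y+aS-hp.$$

Since $|S|\le\omega$, we have $A<0$ for small $\omega$ and $A>0$ for large $\omega$, uniformly in $\ell$.

**Lemma 2.1.** *A design is admissible if and only if $\gamma>p$ and $F\ge0$ for all $\omega>0$ and $\ell\in\mathcal L$, where*

$$\begin{aligned}F&=(\gamma-y)_+^2-(v+aS)^2+(1-aC)\big(y(1+aC)-2p\big)\\&=(\gamma-y)_+^2-v^2+(1-a^2)y-2p+2a(pC-vS).\end{aligned}\tag{3}$$

*Every admissible design has $a<1$.*

*Proof.* By Routh's test, $\mathcal D$ is Hurwitz for all $\tau\in(0,1]$ exactly when $\gamma>p$. Moreover,

$$|\mathcal D(j\omega)|^2=(p-y)^2+y(\gamma-\tau y)^2,\qquad |\mathcal N(j\omega)|^2=(p-ayC)^2+y(v+aS)^2.$$

The infimum over $\tau$ of $(|\mathcal D|^2-|\mathcal N|^2)/y$ is the first line of (3). The second line follows from $S^2+yC^2=y$. If $a\ge1$, any sufficiently large $\omega$ with $C=1$ gives $F\le-v^2<0$. ∎

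**Lemma 2.2.** *Consider an admissible design, and define*

$$f_y(c,\sigma)=(\gamma-y)^2-(v+\sigma)^2+(1-c)\big(y(1+c)-2p\big).$$

*(a) The function $f_y$ is concave, and $f_y(aC,aS)\ge0$ for $\ell\in\mathcal L$. If $f_y(c,\sigma)\ge0$, $|c|<1$ and $y+\sigma=hp$, then*

$$2p\le y(1+c),\qquad\text{and hence}\qquad 2(y+\sigma)\le hy(1+c).\tag{4}$$

*In particular, $h\ge\Phi(\omega,\ell)$ whenever $\ell\in\mathcal L$ and $A=0$.*

*(b) If $\omega\ell\le\pi$, then $\Phi(\omega,\ell)\ge\min\{1+\ell,2\}$.*

*Proof.* (a) The quadratic part of $f_y$ is $-\sigma^2-yc^2$, and $f_y(aC,aS)\ge F$. If $y+\sigma=hp$, then $\gamma-y=v+\sigma$. The two squares in $f_y$ therefore cancel, which gives (4).

(b) Let $\lambda=\min\{\ell,1\}$. On $(0,\pi]$ we have $\sin\theta/\theta\ge\max\{0,\cos\theta\}$, so $S/y\ge\lambda C$. Consequently,

$$2(1+aS/y)-(1+\lambda)(1+aC)\ge(1-\lambda)(1-aC)\ge0.\qquad∎$$

The constructions below use the nonnegative function

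$$\rho_v(z)=(v-z)_+^2-v^2+2vz=\begin{cases}z^2,&z\le v,\\2vz-v^2,&z\ge v.\end{cases}$$

## III. Main Results

The mechanism behind the results can be seen in ACC. With $a=0$, $h=2$ and $v=1/2$, equation (3) becomes $F=\rho_{1/2}(\omega^2-2p)$. Thus $|H|$ reaches one at only one positive frequency, and the gain $p$ can place that frequency anywhere. The designer can choose a frequency at which the delayed signal has a favorable phase.

### A. CACC with Communication Delay

Define

$$m(\mathcal L)=\sup_{\omega>0}\ \min_{\ell\in\mathcal L}\left(\cos\omega\ell-\frac{\sin\omega\ell}{\omega\tau_0}\right).$$

**Theorem 3.1.** *For every nonempty compact $\mathcal L\subset[0,\infty)$, the following hold.*

*(a) For $0\le k_a<1$,*

$$h_{\min}(k_a,\mathcal L)\ge\inf_{\omega>0}\ \max_{\ell\in\mathcal L}\Phi(\omega,\ell).$$

*(b) As $k_a\downarrow0$, we have $h_{\min}(k_a,\mathcal L)=2\tau_0\big(1-m(\mathcal L)k_a\big)+o(k_a)$.*

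*(c) We have $h^*(\mathcal L)<2\tau_0$ if and only if there is an $\omega>0$ such that*

$$\sin\omega\ell<\omega\tau_0\cos\omega\ell\qquad\text{for all }\ell\in\mathcal L.\tag{5}$$

*Otherwise $h^*(\mathcal L)=2\tau_0$.*

*Proof.* (a) Suppose that an admissible design has $h<\max_{\ell\in\mathcal L}\Phi(\omega,\ell)$ for every $\omega>0$. Then for each $\omega$, some $\ell\in\mathcal L$ satisfies

$$2(y+aS)>hy(1+aC).\tag{6}$$

By Lemma 2.2(a), $A\ne0$ at every such pair $(\omega,\ell)$.

Let $U_+$ be the set of frequencies at which some $\ell\in\mathcal L$ satisfies both (6) and $A>0$. Define $U_-$ likewise with $A<0$. These sets are open and cover $(0,\infty)$. Small frequencies belong to $U_-$ and large ones to $U_+$. By connectedness, some $\omega$ belongs to both.

At this frequency, two delays give two points $(aC,aS)$ on opposite sides of the line $y+\sigma=hp$. Let $(c,\sigma)$ be the point where the segment between them meets the line. Then $|c|\le a<1$, and $f_y(c,\sigma)\ge0$ by concavity. Since (6) defines a half-plane, we also have $2(y+\sigma)>hy(1+c)$. This contradicts (4).

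(b) Since $|S/y|\le\max\mathcal L$,

$$\frac2\Phi=1+a\left(C-\frac Sy\right)+O(a^2)$$

uniformly in $\omega$ and $\ell$. Part (a) therefore gives $2/h_{\min}\le1+a\,m(\mathcal L)+O(a^2)$.

For the reverse inequality, fix $\mu<m(\mathcal L)$ and choose $\omega_0$ at which $\min_{\ell\in\mathcal L}(C-S/y)>\mu$. Put $y_0=\omega_0^2$ and $z=y-y_0$, and take

$$v=\frac12,\qquad h=\frac{2}{1+\mu a},\qquad p=\frac{y_0}{h}.\tag{7}$$

For small $a$ we have $h>1$, so $\gamma>p$. Substitution in (3) gives

$$F=\rho_{1/2}(z)+a\,(y_0C-S-\mu y_0)+a^2(\mu y_0C-y).\tag{8}$$

By compactness of $\mathcal L$, the coefficient of $a$ has a positive lower bound, uniform in $\ell$, on a bounded neighborhood of $\omega_0$. Hence $F>0$ there for small $a$.

Outside that neighborhood, $\rho_{1/2}(z)/(1+y)$ has a positive lower bound, while the other terms of (8) are $O(a)(1+y)$. Thus (7) is admissible for all small $a$. Letting $\mu\uparrow m(\mathcal L)$ proves (b).

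(c) If (5) holds, then $m(\mathcal L)>0$ by compactness, and (b) gives $h^*<2$. Conversely, suppose that an admissible design has $h<2$. By (a), there is a frequency at which $\Phi<2$ throughout $\mathcal L$. This says $aS/y<aC$, which forces $a>0$ and (5). Finally, (7) with $a=0$ shows that $h^*\le2$ in all cases. ∎

**Remark 3.1.** Condition (5) says that $(1+j\omega\tau_0)e^{-j\omega\ell}$ has positive imaginary part. Modulo a full cycle, the communication channel must lead the slowest actuator in phase. Every finite set of delays satisfies this condition, because Dirichlet's simultaneous approximation theorem gives arbitrarily large $\omega$ with every $\omega\ell$ as close as desired to $2\pi\mathbb Z$.

The next theorem quantifies the benefit when the delay is known.

**Theorem 3.2.** *Let $\ell>0$ and $\kappa(\ell)=\min\{1/5,\ 2\tau_0^2/\ell^2\}$.*

*(a) For all sufficiently small $k_a>0$, with a threshold depending on $\ell/\tau_0$,*

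$$h_{\min}(k_a,\{\ell\})=\min_{\pi\le\theta\le2\pi}\frac{2\big(\tau_0+k_a\ell\,\theta^{-1}\sin\theta\big)}{1+k_a\cos\theta}<\frac{2\tau_0}{1+k_a}.\tag{9}$$

*(b) Let $0<k_a\le\kappa(\ell)$. Let $\omega_0$ be the smallest $\omega\ge1/\tau_0$ for which $\omega\ell+\arctan\frac{1-k_a}{\omega\tau_0}\in2\pi\mathbb Z$. Then*

$$k_v=\frac{1-k_a^2}{2\tau_0},\qquad k_p=\frac{(1+k_a)\omega_0^2}{2},\qquad h_w=\frac{2\tau_0}{1+k_a}\tag{10}$$

*is admissible for $\{0,\ell\}$.*

*(c) For every $\ell>0$,*

$$\frac{2\tau_0}{1+\pi^2\tau_0^2/\ell^2}\le h^*(\{\ell\})\le\frac{2\tau_0}{1+\kappa(\ell)}.\tag{11}$$

*As $\ell\to\infty$, we have $h^*(\{\ell\})=2\tau_0-2\pi^2\tau_0^3/\ell^2+o(\ell^{-2})$.*

*Proof.* (a) Given $\theta=\omega\ell>0$, choose $\theta'\in[\pi,2\pi]$ with the same cosine. Then $\sin\theta'/\theta'\le\sin\theta/\theta$. This is clear if $\sin\theta\ge0$, and otherwise $\theta=\theta'+2\pi n$ with $n\ge0$. Hence the minimum in (9) is the global minimum of $\Phi(\cdot,\ell)$, and it is a lower bound by Theorem 3.1(a).

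At $\theta=2\pi$, the expression being minimized equals $2/(1+a)$ and has positive derivative. This proves the strict inequality.

It remains to attain the minimum. Mark values at a minimizer by an asterisk, and choose

$$h=\Phi_*,\qquad p=\frac{y_*(1+aC_*)}2,\qquad v=\frac{1-aC_*}{h}-aS_*.$$

Here $y_*\in[\pi^2/\ell^2,4\pi^2/\ell^2]$. As $a\to0$, we have $h=2+O(a)$, $v=\frac12+O(a)$ and $\gamma=y_*+\frac12+O(a)$. In particular, $v>0$ and $\gamma>p$ for small $a$.

Put $B=y(1+aC)-2p$ and

$$G(y)=f_y(aC,aS)=A^2-2A(v+aS)+(1-aC)B.$$

Both $A$ and $B$ vanish at $y_*$, so $G(y_*)=0$. The function $2A-hB=y(1+aC)(\Phi-h)$ is nonnegative and vanishes at $y_*$. Hence $2A'=hB'$ there, where primes denote derivatives in $y$. It follows that

$$G'(y_*)=B'(y_*)\big[1-aC_*-h(v+aS_*)\big]=0.$$

Both $C$ and $S$ are entire functions of $y$. Therefore $G''=2+2a(pC''-vS'')>0$ on $[0,4\pi^2/\ell^2+1]$ for small $a$. This interval contains $[0,\gamma]$, so $F=G\ge0$ for $y\le\gamma$.

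For $y\ge\gamma$, we have $F=y-y_*-\frac14+O(a)(1+y)$ and $y-y_*\ge\frac12+O(a)$. Thus $F>0$ there as well when $a$ is small.

(b) Put $b=1-a$, $y_0=\omega_0^2$ and $z=y-y_0$. Then $\gamma=v+y_0>p$, and (3) becomes

$$F=\rho_v(z)-a(1+a)T,\qquad T=y_0(1-C)+bS.$$

At zero delay, $T=0$ and $F\ge0$.

For the delay $\ell$, set $\psi=\arctan(b/\omega_0)\le\pi/4$ and write $\theta_0=\omega_0\ell=2\pi n-\psi$, where $n\ge1$. Then $\theta_0\ge7\pi/4$. Minimality of $\omega_0$ and the intermediate value theorem give

$$2\pi(n-1)<\ell+\pi/4.\tag{12}$$

*Case (1): $z\le v$.* Let $\phi=\ell(\omega-\omega_0)$ and $R=y_0/\cos\psi$, so that $1\le y_0\le R\le\sqrt2\,y_0$. Then

$$T=R(1-\cos\phi)-R(1-\cos\psi)+\frac{b\phi}{\ell}\sin(\phi-\psi).$$

We have $|\sin(\phi-\psi)|\le|\phi|+\sin\psi$ and

$$\frac{|\phi|\sin\psi}{\ell}\le\frac R2\sin^2\psi+\frac{\phi^2}{2R\ell^2}\le R(1-\cos\psi)+\frac{\phi^2}{2R\ell^2}.$$

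Also, $\frac1\ell+\frac1{2R\ell^2}\le y_0\big(\frac1{\theta_0}+\frac1{2\theta_0^2}\big)<\frac{y_0}5$. These estimates give

$$T\le y_0\phi^2W,\qquad W=\sqrt2\min\left\{\frac12,\frac2{\phi^2}\right\}+\frac15.$$

With $t=\phi/\theta_0>-1$, we have $\rho_v(z)=z^2=y_0\phi^2(2+t)^2/\ell^2$. Since $a(1+a)\ell^2\le2.4$, it suffices to show that $2.4W\le(2+t)^2$.

If $t\ge-\frac12$, then $2.4W<2.18<(2+t)^2$. If $-1<t<-\frac12$, then $|t|(2+t)\ge\frac34$, so $\phi^{-2}\le16(2+t)^2/(9\theta_0^2)$. Because $\theta_0^2>30$,

$$2.4W\le\tfrac12(2+t)^2+0.48<(2+t)^2.$$

*Case (2): $z\ge v$.* We show that $F$ increases with $\omega$. Here

$$\frac{dF}{d\omega}=(1+a)\Big(2b\omega-a\big[(y_0\ell+b)\sin\omega\ell+b\omega\ell\cos\omega\ell\big]\Big).$$

Since $\omega\ge\omega_0$, the square bracket is at most $\omega\sqrt{K^2+\ell^2}$, where

$$K=\theta_0+\tan\psi\le2\pi n+1-\pi/4.$$

If $n=1$, then $aK<1.3$. If $n\ge2$, then (12) gives $\ell>7\pi/4$ and $aK\le2(\ell+2\pi+1)/\ell^2<1$. In both cases $a^2\ell^2\le0.4$, so

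$$a^2(K^2+\ell^2)<2.09<2.56\le4b^2.$$

Thus $dF/d\omega>0$. Case (1) gives $F\ge0$ at $z=v$, which completes (b).

(c) The upper bound in (11) follows from (b). For the lower bound, consider an admissible design with $h<2$. Put $q=hp$ and

$$Q(y)=(\gamma-y)^2-v^2+y-2p.$$

This monic quadratic satisfies $Q(q)=-(2/h-1)q<0$, so it has real roots $y_1<q<y_2$. Since $0\le F\le Q+2a(pC-vS)$, we have $pC-vS>0$ for all positive $y\in(y_1,y_2)$. Equivalently, on that range,

$$\cos\Psi(\omega)>0,\qquad\text{where }\Psi(\omega)=\omega\ell+\arctan(v\omega/p).$$

Suppose first that $y_1\ge0$. The phase $\Psi$ can increase by at most $\pi$ over this range, so $\ell(\sqrt{y_2}-\sqrt{y_1})\le\pi$. Therefore

$$\frac2h-1=\frac{(q-y_1)(y_2-q)}q=y_1+y_2-q-\frac{y_1y_2}{q}\le(\sqrt{y_2}-\sqrt{y_1})^2\le\frac{\pi^2}{\ell^2}.$$

If instead $y_1<0$, then $\Psi(0)=0$ forces $\ell\sqrt q<\pi/2$. At $\omega=\sqrt q$ we have $A=aS\ge0$, so $A$ vanishes somewhere in $(0,\sqrt q\,]$. Lemma 2.2 then gives $h\ge\min\{1+\ell,2\}$, which exceeds the left side of (11).

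For the asymptotic formula, fix $0<\beta<\pi^2$. Use the design (7) with

$$a=\frac{2\sqrt2\,\pi}{\ell^2},\qquad \mu=\frac{\beta}{2\sqrt2\,\pi},\qquad \omega_0\in\Big[1,1+\frac{2\pi}\ell\Big),\qquad \omega_0\ell+\frac\pi4\in2\pi\mathbb Z.$$

Thus $2/h=1+\beta/\ell^2$. For large $\ell$ we have $\gamma>p$ and $y_0\le2$, and (8) gives

$$F\ge\rho_{1/2}(z)-M(1+y)/\ell^2$$

with $M$ independent of $\ell$. Again let $\phi=\ell(\omega-\omega_0)$. There are three ranges to check.

- If $z\ge\frac12$, then $\rho_{1/2}(z)\ge(1+y)/14$, so $F\ge0$ for large $\ell$.
- If $z\le\frac12$ and $\phi^2\ge4M$, then $1+y<4$ and $\ell^2z^2\ge\phi^2$, so $F\ge0$.
- On $\phi^2\le4M$, equation (8) shows that $\ell^2F$ converges uniformly to $4\phi^2+4\pi\cos\phi-\beta$.

The last function is even. Its derivative $8\phi-4\pi\sin\phi$ is negative on $(0,\pi/2)$ and positive on $(\pi/2,\infty)$, so its minimum is $\pi^2-\beta>0$. The design is therefore admissible for all large $\ell$. Letting $\beta\uparrow\pi^2$ and using (11) completes the proof. ∎

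**Remark 3.2.** The minimizer in (9) lies strictly between $\pi$ and $2\pi$, so the minimum decreases strictly with $\ell$. Given two known delays, the *longer* one therefore permits the shorter headway for all sufficiently small $k_a>0$. This is consistent with (11), because the range of $k_a$ in which (9) holds depends on the delay.

We now turn to a delay in an interval $[\ell_1,\ell_2]$. For $\ell_1>0$, let $\omega_c$ be the positive root of

$$\omega\ell_1-\arctan(\omega\tau_0)=\pi.$$

The root is unique because the left side is convex on $[0,\infty)$ and vanishes at zero. Set $\Lambda(0)=0$ and

$$\Lambda(\ell_1)=\ell_1+\frac{\pi}{\omega_c}=\ell_1\left(1+\frac{\pi}{\pi+\arctan(\omega_c\tau_0)}\right)\in\left(\tfrac53\ell_1,\ 2\ell_1\right).$$

**Theorem 3.3.** *Let $\mathcal L=[\ell_1,\ell_2]$ with $0\le\ell_1\le\ell_2$.*

*(a) We have $h^*(\mathcal L)<2\tau_0$ if and only if $\ell_2<\max\{\tau_0,\Lambda(\ell_1)\}$.*

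*(b) If $\ell_2\ge\Lambda(\ell_1)$ or $\ell_2\le\tau_0/4$, then $h^*(\mathcal L)=\min\{\tau_0+\ell_2,\ 2\tau_0\}$.*

*(c) If $\ell_1=0$ and $\ell_2\le2\tau_0$, then for every $0\le k_a<1$,*

$$h_{\min}(k_a,\mathcal L)=\frac{2(\tau_0+k_a\ell_2)}{1+k_a}.$$

*Proof.* (a) Condition (5) reads $\sin(\omega\ell-\arctan\omega)<0$. It holds throughout $\mathcal L$ exactly when, for some integer $n\ge0$,

$$(2n-1)\pi<\omega\ell_1-\arctan\omega,\qquad \omega\ell_2-\arctan\omega<2n\pi.\tag{13}$$

For $n=0$, this is solvable exactly when $\ell_2<1$. For $n\ge1$, it implies $\ell_1>0$, $\omega>\omega_c$ and $\ell_2-\ell_1<\pi/\omega$. Hence $\ell_2<\Lambda(\ell_1)$.

Conversely, if $\ell_2<\Lambda(\ell_1)$, then (13) holds with $n=1$ and $\omega$ slightly above $\omega_c$. Theorem 3.1(c) now gives (a).

*Upper bounds in (b) and (c).* These follow from the low-frequency argument of [3]. Let $h_0=2(1+a\ell_2)/(1+a)$ and $h>h_0$. Using $C\ge1-y\ell_2^2/2$, $S\le y\ell_2$ and $(\gamma-y)_+^2\ge\gamma^2-2\gamma y$, we obtain

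$$F\ge p\big[2vh+h^2p-2(1-a)\big]+y\big[1-a^2-2v(1+a\ell_2)-p(2h+a\ell_2^2)\big].$$

Choose $v$ strictly between $(1-a)/h$ and $(1-a)/h_0$. For small $p>0$, both brackets are positive and $\gamma>p$. Thus $h_{\min}\le h_0$. Taking $a=0$ or $a\uparrow1$ gives $h^*\le\min\{1+\ell_2,2\}$.

*Lower bound in (b).* Suppose that an admissible design has $h<\min\{1+\ell_2,2\}$.

*Case (1): $\ell_2\ge\Lambda(\ell_1)$.* Theorem 3.1(a) gives a frequency at which $\Phi<\min\{1+\ell_2,2\}$ throughout $\mathcal L$. This frequency satisfies (13), necessarily with $n=0$. Hence $\omega\ell_2<\pi/2$, which contradicts Lemma 2.2(b).

*Case (2): $\ell_2\le1/4$.* Take $\ell=\ell_2$, choose a zero $\omega$ of $A$, and put $\theta=\omega\ell$. Lemma 2.2 forces $\theta>\pi$. Since $\sin\theta/\theta\ge-1/4$, we have $hp=y+aS\ge y(1-a/16)$. Together with $h<5/4$ and (4), this gives

$$y(1.6-0.1a)<2p\le y(1+aC).\tag{14}$$

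Hence $a(C+0.1)>0.6$, so $C>1/2$ and $a>6/11$. In particular, $|\theta-2\pi n|<\pi/3$ for some $n\ge1$.

Now consider $\tilde\omega=(2n+1)\pi/\ell$ and $\tilde y=\tilde\omega^2$. We have $\tilde y<(9/5)^2y$. Moreover, $\tilde\omega-\omega>1$, so $\tilde y>y+\omega\ge hp$ and $(\gamma-\tilde y)_+\le v$.

The first line of (3), evaluated at $\tilde\omega$, therefore gives $2p\le(1-a)\tilde y$. Combining this with (14) yields $1.6-0.1a<3.24(1-a)$. Thus $a<0.53$, contradicting $a>6/11$.

*Lower bound in (c).* Since $\ell_2\le2$, we have $\ell_2\le h_0\le2/(1-a)$. If $\omega\ell_2>\pi$, then $\pi/\omega\in\mathcal L$ and $\Phi(\omega,\pi/\omega)=2/(1-a)\ge h_0$.

If $\omega\ell_2\le\pi$, take $\ell=\ell_2$. The inequality $2\sin\theta/\theta\ge1+\cos\theta$ on $(0,\pi]$ gives

$$2(1+aS/y)\ge h_0(1+a)-a\ell_2(1-C)\ge h_0(1+aC).$$

In either case $\max_{\ell\in\mathcal L}\Phi\ge h_0$, and Theorem 3.1(a) applies. ∎

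The following remarks relate these results to earlier work.

**Remark 3.3 (comparison with the existing bound).** The value $\min\{\tau_0+\ell,2\tau_0\}$ obtained from [3] is optimal when the delay may be anywhere in $[0,\ell]$. It is also optimal for a known delay $\ell\le\tau_0/4$. By (11), it is strictly suboptimal for every known delay $\ell>2\tau_0/3$. The improvement comes from the periodicity of the sine and cosine, which the polynomial estimates in [3] discard.

**Remark 3.4.** The deliberate use of delay to adjust phase is classical in the control of oscillations [8], [9]. In vehicle strings, Ge and Orosz [10] found that longer delays can suit acceleration links to more distant vehicles, and [11] compares delay configurations through stability charts. What is added here is an exact characterization of the headway benefit for the law (2), with converses that hold over all its gains. These converses do not cover controllers with dynamic feedforward filters, such as [12], or with feedback of the vehicle's own acceleration.

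### B. CACC+ with Communication Delay

For $r\ge2$ predecessors, the CACC+ law of [3] adds to (2) the terms

$$\sum_{q=2}^r\Big[k_aa_{i-q}(t-\ell)-k_v\big(v_i(t)-v_{i-q}(t-\ell)\big)-k_p\big(x_i(t)-x_{i-q}(t-\ell)+qd+qh_wv_i(t)\big)\Big].$$

Errors then propagate as $\delta_i=\sum_{q=1}^rH_q\delta_{i-q}$, where

$$rH_1=\bar H(s;\tau,\ell),\qquad rH_q=e^{-\ell s}\bar H(s;\tau,0)\quad(q\ge2).$$

Here $\bar H$ is $H$ with the parameters $\big(rk_a,\ rk_v,\ rk_p,\ \frac{r+1}2h_w\big)$.

**Theorem 3.4.** *Let $r\ge2$. As in [3], require internal stability and $\sum_{q=1}^r\|H_q\|_\infty\le1$, for all $\tau\in(0,\tau_0]$ and $\ell\in\mathcal L$.*

*(a) A headway below $4\tau_0/(r+1)$, the minimum for $k_a=0$, is attainable if and only if (5) holds for some $\omega>0$.*

*(b) If $\mathcal L=\{\ell\}$ with $\ell>0$, and $0<rk_a\le\kappa(\ell)$, then the minimum headway is exactly*

$$\frac{4\tau_0}{(r+1)(1+rk_a)}.$$

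*Proof.* Since $H_q(0)=1/r$ for every $q$, the sum condition is equivalent to $\|rH_q\|_\infty\le1$ for every $q$. The requirement is therefore that the parameters of $\bar H$ be admissible for $\mathcal L\cup\{0\}$.

Zero delay always satisfies (5), so (a) follows from Theorem 3.1(c). In (b), the lower bound follows from Theorem 3.1(a) at zero delay, and Theorem 3.2(b) attains it. ∎

**Remark 3.5.** The corresponding bound in [3] has $\tau_0+rk_a\ell$ in place of $\tau_0$. Under this law, the delayed positions also add $2(r-1)\ell/(r(r+1))$ to the time gap in uniform steady motion. That offset is independent of the gains, so it is the same for both designs.

## IV. Numerical Examples

The values below are evaluations of the preceding formulas, with $\tau_0=0.5$ s as in [3]. ACC then requires $h_w\ge1$ s.

### A. CACC with Communication Delay

Let $\ell=1.5$ s and $k_a=0.2$. Condition (1) asks for $h_w>1.333$ s. Theorem 3.2(b) instead gives

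$$\omega_0\approx3.931\text{ rad/s},\qquad k_v=0.96,\qquad k_p\approx9.272,\qquad h_w=5/6\approx0.833\text{ s}.$$

The communicated signal is thus useful even though it is older than the headway itself. At $\tau=\tau_0$, these gains give $|H(j\omega_0)|\approx0.96$, and removing the feedforward term raises this to $1.38$. For this $k_a$, Theorem 3.1(a) gives the lower bound $0.807$ s, so the explicit design is within 4% of optimal.

The table shows how knowledge of the delay affects the optimum over all gains.

| Delay set (s) | Optimal headway $h^*$ (s) | Theorem |
|---|---|---|
| $\{0.1\}$ or $[0,0.1]$ | $0.6$ | 3.3(b) |
| $\{1.5\}$ | at most $5/6$ | 3.2(b) |
| $[0,1.5]$ | $1$ | 3.3(b) |
| $[1,\ell_2]$ | below $1$ exactly when $\ell_2<\Lambda\approx1.735$ | 3.3(a) |

Suppose that the delay lies in $[0,1.5]$ s and that messages carry exact time stamps. Holding each message until it is $1.5$ s old changes the third row into the second, which reduces the headway by at least one sixth. Equalizing delays in platoons was proposed in [13] for a different control architecture.

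### B. CACC+ with Communication Delay

Let $r=3$ and $\ell=1.5$ s, and divide the three gains above by three. Theorem 3.4 gives the minimum headway $0.417$ s. For the same $k_a$, the bound of [3] is $0.667$ s.

## V. Conclusion

For the three-gain CACC law with uncertain first-order lag, we have characterized the compact sets of constant delays for which communicated acceleration lowers the headway needed for frequency-domain string stability. Every known delay allows a reduction, and the optimal reduction is asymptotic to $2\pi^2\tau_0^3/\ell^2$. For a delay interval with $\ell_1>0$ and $\ell_2\ge\tau_0$, the benefit disappears at an explicit value of $\ell_2/\ell_1$ between $5/3$ and $2$.

Two questions remain. For a fixed known delay $\ell>\tau_0/4$, we have bounded the optimum over all gains but have not evaluated it. The designs also use much larger position gains than those of [3], so their behavior under actuator dead time, saturation and peak-error requirements needs separate study.

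## References

[1] D. Swaroop and K. R. Rajagopal, "A review of constant time headway policy for automatic vehicle following," *Proc. IEEE Intelligent Transportation Systems Conf.*, 2001.

[2] S. Darbha, S. Konduri, and P. R. Pagilla, "Benefits of V2V communication for autonomous and connected vehicles," *IEEE Trans. Intell. Transp. Syst.*, 2019; arXiv:1803.02900.

[3] G. Ma, P. R. Pagilla, and S. Darbha, "Benefits of V2V communication in connected and autonomous vehicles in the presence of delays in communicated signals," arXiv:2404.08879, 2024.

[4] G. Ma, P. R. Pagilla, and S. Darbha, "Robust cooperative adaptive cruise control system design: Trade-off between parasitic actuation lag and communication delay," *IEEE Trans. Intell. Transp. Syst.*, 2025. Cited from memory for the rule $\min\{\tau_0+\ell,2\tau_0\}$; no proof here depends on it.

[5] G. Ma, P. R. Pagilla, and S. Darbha, "Selection of time headway in connected and autonomous vehicle platoons under noisy V2V communication," arXiv:2404.08889, 2024.

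[6] G. Ma, P. R. Pagilla, and S. Darbha, "Parasitic actuation delay limits the minimum employable time headway in connected and autonomous vehicles," arXiv:2509.20722, 2025.

[7] E. Abolfazli, B. Besselink, and T. Charalambous, "On time headway selection in platoons under the MPF topology in the presence of communication delays," *IEEE Trans. Intell. Transp. Syst.*, 2022.

[8] C. Abdallah, P. Dorato, J. Benitez-Read, and R. Byrne, "Delayed positive feedback can stabilize oscillatory systems," *Proc. American Control Conf.*, 1993.

[9] N. Olgac and B. T. Holm-Hansen, "A novel active vibration absorption technique: Delayed resonator," *J. Sound Vib.*, 1994.

[10] J. I. Ge and G. Orosz, "Dynamics of connected vehicle systems with delayed acceleration feedback," *Transp. Res. Part C*, 2014.

[11] J. I. Ge, G. Orosz, D. Hajdu, T. Insperger, and J. Moehlis, "To delay or not to delay—Stability of connected cruise control," in *Time Delay Systems*, Springer, 2017.

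[12] G. J. L. Naus, R. P. A. Vugts, J. Ploeg, M. J. G. van de Molengraft, and M. Steinbuch, "String-stable CACC design and experimental validation: A frequency-domain approach," *IEEE Trans. Veh. Technol.*, 2010.

[13] X. Liu, A. Goldsmith, S. S. Mahal, and J. K. Hedrick, "Effects of communication delay on string stability in vehicle platoons," *Proc. IEEE Intelligent Transportation Systems Conf.*, 2001.
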